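# A Short Proof of the Logarithmic Bound for LLM Inference Scheduling under Prediction Uncertainty, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the scheduling of Large Language Model (LLM) requests whose output lengths are known only to lie in $[\ell,u]$. The main theorem of Chen, Ye and Zhou (2025) states that their algorithm $\mathcal A_{\min}$ has competitive ratio $\mathcal O(\log\alpha^{-1})$ as the memory grows, where $\alpha=\ell/u$. Their proof derives a closed-form ratio from a proportional cancellation law and bounds it by spectral methods. We replace both steps by a short accounting argument and the Cauchy–Schwarz inequality.

The theorem needs a correction. As printed, $\mathcal A_{\min}$ does not obey the cancellation law, and we show that its ratio can be $\Omega(\alpha^{-1}/\log\alpha^{-1})$. We therefore prove the logarithmic bound for a version of the algorithm that enforces the law. The proof covers every number of requests and compares with the optimal schedule. The same inequality also bounds the original closed form, and determines its leading constant in the case analyzed originally.

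## 1. Introduction

An LLM serves a request by reading a prompt and then producing output tokens one at a time. Every token stays in the key-value (KV) cache until the request ends. The output length thus determines both the duration of a request and its peak memory, and the scheduler does not know it in advance. A request can be cancelled to release memory, but its progress is then lost.

Chen, Ye and Zhou (2025), henceforth CYZ, study this problem when the lengths lie in a predicted interval $[\ell,u]$. Their algorithm $\mathcal A_{\min}$ keeps a lower estimate of each length, admits requests with small estimates first, and cancels requests when memory overflows. Their main result, Theorem 5, asserts a competitive ratio of $\mathcal O(\log\alpha^{-1})$ as the memory $M\to\infty$. Its proof has two parts:

1. **A closed form.** With prompt size $s$, a request of length $j$ admitted with estimate $k$ is claimed to finish with probability $(s+k)/(s+j)$ (CYZ, Lemma 1). We call this the *cancellation law*. A period-by-period calculation turns it into a formula for the ratio.
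2. **A spectral estimate.** For $s=0$ and $\ell=1$, the formula is a Rayleigh quotient. It is bounded using positive definiteness, Bochner's theorem, an explicit matrix inverse and a trace computation.

### 1.1. Main Contribution

**The Statement Needs a Correction.** We cannot prove the theorem for $\mathcal A_{\min}$ as printed, because it is false for that algorithm. Section 3 gives instances with $\ell=1$ on which the ratio is $\Omega(u/\log u)$, for every fixed $s$. The cancellation law overlooks that memory released by finished requests lets the others keep growing.

**A Short Proof of the Corrected Theorem.** Section 4 defines $\mathcal A_{\min}^{*}$, which keeps the smallest-estimate-first order, never uses $u$, and enforces the cancellation law by explicit random cancellations. We prove
$$
\limsup_{M\to\infty}\mathrm{CR}(\mathcal A_{\min}^{*})\le 2+2\Lambda+2\sqrt{\Lambda s/\ell},\qquad \Lambda:=2+\ln\alpha^{-1}.
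$$
For fixed $s$ this is $\mathcal O(\log\alpha^{-1})$, read as $\mathcal O(1+\log \alpha^{-1})$. The proof needs no fluid approximation, closed form or matrices, and it uses no result of CYZ.

**The Original Closed Form.** Section 5 bounds the CYZ formula itself in a few lines, for all $s,\ell,u$. For $s=0$ and $\ell=1$, its maximum is $\frac14\ln u+\mathcal O(1)$.

### 1.2. Other Related Work

**Optimization in LLM Inference.** The model is due to Jaillet et al. (2025). Feng et al. (2026a) obtain a constant ratio with a different algorithm, based on geometric time limits and staggered starts. They also explain why $\mathcal A_{\min}$ is not constant-competitive, while quoting its logarithmic large-memory bound. Feng et al. (2026b) extend the constant ratio to unequal prompts. Our aim is to simplify and repair the CYZ analysis, and we do not improve on these guarantees.

Bao (2026) gives a counterexample to another CYZ statement, the optimality claim in their Theorem 4. Ao et al. (2026) study eviction-free equilibria of memory-constrained serving, and our counterexample exploits a closely related effect. We know of no earlier refutation or shorter proof of the logarithmic bound.

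**Non-Clairvoyant Scheduling.** Charging the delay of one job to the others is standard (Motwani et al. 1994). Jäger et al. (2022) analyze deterministic and randomized restart strategies. Lemma 1 below is the memory-time area bound of Feng et al. (2026a,b), an instance of the ordering argument of Smith (1956). Feng et al. (2026b) also split latency into running and waiting time, and bound the latter through memory utilization. The survival probabilities $(s+k)/(s+j)$ come from CYZ.

## 2. Problem Settings

**Requests and Predictions.** There are $n$ requests, all present at time zero, each with prompt size $s\ge0$. Request $i$ has a fixed output length $o_i\in[\ell,u]$, where $\ell\ge1$. The scheduler learns $o_i$ only when the request finishes. All these parameters are integers.

**Batches, Memory and Cancellation.** Time proceeds in steps $1,2,\dots$. In each step, every running request generates one token. A request generating its $k$-th token occupies $s+k$ units of memory, and the total may not exceed the integer $M\ge s+u$. Finished requests release their memory at the end of the step.

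At the start of a step, the scheduler may cancel running requests and admit waiting ones. A cancelled request waits and later restarts from its first token. An *attempt* is one uninterrupted run.

**Evaluation Metric.** The latency $L_i$ is the step in which request $i$ finishes. The total end-to-end latency of a policy $\pi$ is $\mathrm{TEL}(\mathbf o;\pi)=\sum_iL_i$.

## 3. Benchmark Algorithms

### 3.1. Hindsight Benchmark and Competitive Ratio

The hindsight algorithm H-SF knows $\mathbf o$. In each step it admits the largest possible number of shortest waiting requests, subject to all running requests being able to finish within memory.

**Definition 1 (Competitive Ratio).**
$$
\mathrm{CR}(\pi)=\sup_{n}\ \sup_{\mathbf o\in[\ell,u]^n}\frac{\mathbb E[\mathrm{TEL}(\mathbf o;\pi)]}{\mathrm{TEL}(\mathbf o;\text{H-SF})}.
$$

Limits in $M$ are taken with $s,\ell,u$ fixed. For a given instance, put
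$$
N_k=|\{i:o_i\ge k\}|,\qquad S=\sum_i o_i=\sum_{k=1}^uN_k,\qquad Q=\sum_{k=1}^u(s+k)N_k^2 .
$$

**Lemma 1.** *Every feasible schedule has $\mathrm{TEL}\ge S$ and $\mathrm{TEL}\ge Q/(2M)$.*

*Proof.* The first bound follows from $L_i\ge o_i$. A successful attempt of request $i$ uses $v_i=\sum_{k\le o_i}(s+k)$ units of memory-time, so $ML_j\ge\sum_{i:L_i\le L_j}v_i$. Summing over $j$ counts every pair of requests in at least one order. Hence
$$
M\cdot\mathrm{TEL}\ge\tfrac12\sum_{i,j}\min(v_i,v_j)=\tfrac12Q.\qquad\square
$$

### 3.2. The Original Algorithm

Algorithm $\mathcal A_{\min}$ (CYZ, Algorithm 2) starts with estimates $\tilde o_i=\ell$ and does not see unfinished lengths. We use only three of its properties.

* **(A1)** It cancels only when the running requests would need more than $M$ memory in the coming step, and it stops cancelling once the rest fit.
* **(A2)** A cancelled request receives an estimate at least as large as the number of tokens generated in the cancelled attempt.
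* **(A3)** It admits waiting requests in ascending order of estimate and keeps each step feasible.

These properties are incompatible with the cancellation law.

**Example 1.** Let $s=\ell=1$ and $M=4r$. Take $r$ requests of length 1 and $r$ of length 2. All are admitted in step 1. In step 2 the long requests need $3r\le M$ units, so none is cancelled. The law predicts that a third of them are, however large $r$ is.

The discrepancy is large enough to invalidate the theorem.

**Theorem 1.** *Fix $s\ge0$, $\ell=1$ and $u\ge2$. As $M\to\infty$ and $n/M\to\infty$, there are instances with $n$ requests such that*
$$
\frac{\mathbb E[\mathrm{TEL}(\mathbf o;\mathcal A_{\min})]}{\mathrm{TEL}(\mathbf o;\text{H-SF})}\ge(1-o(1))\,\frac{u}{4(s+1)(1+\ln u)}.
$$

The bound applies whether one takes the supremum over $n$ or first lets $n\to\infty$. It holds for any eviction order.

The instances have $\Pr(o_i\ge k)=(s+1)/(s+k)$. For this distribution, completions offset memory growth in expectation. Hence $\mathcal A_{\min}$ almost never cancels, and long requests block short ones. The proof is in the Appendix.

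## 4. Robust Scheduling Algorithm

We now make the cancellation law part of the algorithm. A running request *reserves* $s+\tilde o_i$ units, and $R$ denotes the total reservation.

> **Algorithm 1: $\mathcal A_{\min}^{*}$.** Set $\tilde o_i=\ell$ for all $i$, and $B=M-\sqrt M$. In every step, perform three stages.
>
> 1. **Cancel.** For each $k$, let $G_k$ consist of the running requests that have estimate $k-1$ and have generated $k-1$ tokens in their current attempt. Raise their estimates to $k$. Round $|G_k|/(s+k)$ at random to an adjacent integer, preserving its mean. Cancel that many members of $G_k$, chosen uniformly.
> 2. **Fill.** While some request is waiting, select an unfinished request of smallest estimate, giving ties to waiting requests. If it is waiting, *admit* it. If it is running, *pad* it by adding 1 to its estimate. End the stage just before the first operation that would leave $R>B$.
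> 3. **Process.** Every running request generates one token.

Given the past, each member of $G_k$ is cancelled with probability $1/(s+k)$. An unpadded attempt of a request of length $j$, admitted with estimate $k$, therefore succeeds with probability
$$
\prod_{r=k+1}^{j}\Bigl(1-\frac1{s+r}\Bigr)=\frac{s+k}{s+j}.
$$
This is the cancellation law.

There are two further differences from $\mathcal A_{\min}$. Admission uses reservations with $\sqrt M$ headroom, which prevents overflow. Padding ensures that admissions occur in nondecreasing order of estimate, as in the periods of the CYZ analysis.

We assume $\sqrt M>2u^2(s+u)$ throughout this section. The following facts are immediate from the algorithm.

* **(P1)** Estimates never decrease and never exceed $u$. A waiting request has $\tilde o_i\le o_i$. A running request occupies no more than it reserves.
* **(P2)** If a request is still waiting after Stage 2, then $R>B-s-u\ge M-2\sqrt M>0$.

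Each cancellation raises an estimate, and by (P2) the worker is never idle. The algorithm thus ends after a bounded number of steps.

**Lemma 2.** *$\mathcal A_{\min}^{*}$ never exceeds the memory limit.*

*Proof.* If $c$ members of $G_k$ are cancelled, then $c>|G_k|/(s+k)-1$. This group changes $R$ by $|G_k|-c(s+k)<s+u$, so Stage 1 adds at most $u(s+u)$ in total. Each operation of Stage 2 leaves $R\le B$. Whenever a request is running, such an operation has occurred within the last $u$ steps. Hence $R\le B+u^2(s+u)\le M$. $\square$

### 4.1. Logarithmic Competitive Ratio Bound

**Theorem 2.** *Let $\Lambda=2+\ln\alpha^{-1}$ and $\sqrt M>2u^2(s+u)$. For every $n$, every $\mathbf o\in[\ell,u]^n$ and every feasible schedule $\pi$,*
$$
\mathbb E[\mathrm{TEL}(\mathbf o;\mathcal A_{\min}^{*})]\le\left(2+\frac{2\Lambda+2\sqrt{\Lambda s/\ell}}{1-2/\sqrt M}\right)\mathrm{TEL}(\mathbf o;\pi).
$$
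*In particular, for fixed $s$, the competitive ratio of $\mathcal A_{\min}^{*}$ as $M\to\infty$ is $\mathcal O(\log\alpha^{-1})$.*

Part 1 of the proof bounds the latency of one request. Part 2 compares the sum of these bounds with Lemma 1.

**Part 1: Bound the latency of one request.**

**Lemma 3.** *For every request $j$,*
$$
\mathbb E[L_j]\le 2o_j+\frac{(s+o_j)\,S}{M-2\sqrt M}.
$$

*Proof.* Put $m=o_j$. We count running and waiting steps separately.

*Running.* For each $k\le m$, request $j$ belongs to $G_k$ at most once. It then loses $k-1$ tokens with probability $1/(s+k)$. It therefore loses at most $m$ tokens in expectation, and runs for at most $2m$ steps in expectation.

*Waiting.* Call a request *retired* once a cancellation or a padding leaves its estimate above $m$. Let $X_i$ be the sum of the reservations of request $i$ over the steps in which it runs before retirement.

No retired request runs in a step in which $j$ is left waiting. Indeed, a retired request can run only after a padding above $m$ or an admission with estimate above $m$. At that moment, all waiting estimates exceed $m$ and all running estimates are at least $m$. By (P1), $j$ is not waiting then. It cannot be cancelled later, since that would leave it waiting with estimate above $m$. By (P2), the number of steps in which $j$ waits is thus at most $\sum_iX_i/(M-2\sqrt M)$.

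It remains to show that $\mathbb E[X_i]\le(s+m)o_i$. Let $r_i$ be $o_i$ minus the number of tokens in the current attempt, so that $r_i=o_i$ while $i$ waits. Define
$$
V_i=(\text{part of }X_i\text{ accrued so far})+(s+\tilde o_i)\,r_i,
$$
where the second term is dropped on retirement. Initially $V_i=(s+\ell)o_i$, and at the end $V_i=X_i$. Admission and token generation leave $V_i$ unchanged. Before retirement, an increase of the estimate from $k-1$ to $k$ has the following effect.

* A padding adds $r_i\le o_i$ if $k\le m$. Otherwise it retires the request and does not increase $V_i$.
* In Stage 1, survival contributes $\bigl(1-\frac1{s+k}\bigr)(s+k)r_i=(s+k-1)r_i$ to the expected second term, which is exactly its previous value. Cancellation contributes $\frac1{s+k}(s+k)o_i=o_i$ if $k\le m$, and $0$ otherwise.

Each $k\in\{\ell+1,\dots,m\}$ occurs at most once and adds at most $o_i$ in expectation. Larger $k$ add nothing. Hence $\mathbb E[X_i]\le(s+\ell)o_i+(m-\ell)o_i=(s+m)o_i$. Summing over $i$ completes the proof. $\square$

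**Part 2: Apply the Cauchy–Schwarz inequality.**

**Lemma 4.** *Let $N_1,\dots,N_u\ge0$ be real numbers with $N_1=\dots=N_\ell=n$. Then $S=\sum_kN_k$ and $Q=\sum_k(s+k)N_k^2$ satisfy*
$$
S(sn+S)\le\bigl(\Lambda+\sqrt{\Lambda s/\ell}\bigr)Q .
$$

*Proof.* Since $Q\ge\frac12(n\ell)^2+\sum_{k>\ell}kN_k^2$, Cauchy–Schwarz gives
$$
S^2=\Bigl(n\ell+\sum_{k>\ell}N_k\Bigr)^2\le\Bigl(2+\sum_{k=\ell+1}^u\frac1k\Bigr)Q\le\Lambda Q .
$$
Also $Q\ge s\ell n^2$, so $(sn)^2\le(s/\ell)Q$ and $snS\le\sqrt{\Lambda s/\ell}\,Q$. Add the bounds on $S^2$ and $snS$. $\square$

*Proof of Theorem 2.* Sum Lemma 3 over $j$ and apply Lemma 4:
$$
\mathbb E[\mathrm{TEL}(\mathbf o;\mathcal A_{\min}^{*})]\le2S+\frac{S(sn+S)}{M-2\sqrt M}\le 2S+\frac{2\Lambda+2\sqrt{\Lambda s/\ell}}{1-2/\sqrt M}\cdot\frac{Q}{2M}.
$$
By Lemma 1, both $S$ and $Q/(2M)$ are at most $\mathrm{TEL}(\mathbf o;\pi)$. $\square$

### 4.2. Heterogeneous Prediction Intervals

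**Corollary 1.** *Theorem 2 also holds if each request starts with its own estimate $\ell_i\in[\ell,o_i]$.*

*Proof.* In Lemma 3, retire request $i$ at the outset if $\ell_i>m$. Otherwise $V_i$ starts at $(s+\ell_i)o_i$ and gains at most $(m-\ell_i)o_i$ in expectation. Nothing else changes. $\square$

## 5. Extensions: The Original Closed Form

Let $x=(x_\ell,\dots,x_u)$ be a probability distribution of lengths. Put $\delta_\ell=s+\ell$, and $\delta_k=1$ for $k>\ell$. The expression that CYZ derive from the cancellation law (their Lemma 2) is
$$
\Phi(x)=\frac{\sum_{k=\ell}^u\delta_k\Bigl(\sum_{i\ge k}ix_i\Bigr)\Bigl(\sum_{i\ge k}\frac{\delta_k+2(i-k)}{s+i}\,x_i\Bigr)}{\sum_{k=\ell}^uk(s+k)x_k\bigl(x_k+2\sum_{i>k}x_i\bigr)} .
$$
They bound it for $s=0$ and $\ell=1$. Lemma 4 covers all cases. Below, $T_k=\sum_{i\ge k}x_i$ for $1\le k\le u$, and $\sigma=\sum_iix_i=\sum_kT_k$.

**Proposition 1.** *For all $s,\ell,u$ and $x$, we have $\Phi(x)\le2\Lambda+2\sqrt{\Lambda s/\ell}$.*

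*Proof.* Each fraction $(\delta_k+2(i-k))/(s+i)$ is at most 2. So the numerator is at most $2\sigma\sum_{k\ge\ell}\delta_kT_k=2\sigma(s+\sigma)$. The denominator equals
$$
\sum_{i,j}x_ix_j\min(i,j)\bigl(s+\min(i,j)\bigr)=\sum_{k=1}^u(s+2k-1)T_k^2\ge\sum_{k=1}^u(s+k)T_k^2 .
$$
Apply Lemma 4 with $N_k=T_k$ and $n=1$. $\square$

Some dependence on $s$ is necessary. As $s\to\infty$, $\Phi(x)$ tends to $\sigma/\sum_kT_k^2$. With mass $\sqrt\alpha$ at $u$ and the rest at $\ell$, this limit is at least $1/(2\sqrt\alpha)$.

For $s=0$ and $\ell=1$, CYZ write $\Phi$ as $x^\top\mathbf Ax/x^\top\mathbf Bx$, where for $i\le j$ the symmetric matrices have entries
$$
a_{ij}=\frac ij\Bigl(\frac{(i+j)^2}2-i^2\Bigr),\qquad b_{ij}=i^2 .
$$
We can determine the maximum of this quotient to within $\frac12$.

**Proposition 2.** *Let $h=\sum_{k=1}^u\frac1{2k-1}=\frac12\ln u+\mathcal O(1)$. Over probability vectors $x$,*
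$$
\frac h2+\frac12\le\max_x\frac{x^\top\mathbf Ax}{x^\top\mathbf Bx}\le\frac h2+1 .
$$

*Proof.* For $i\le j$ we have $a_{ij}=\frac{ij}2+\bigl(1-\frac i{2j}\bigr)b_{ij}$. Since $x\ge0$, the quotient exceeds $\sigma^2/(2x^\top\mathbf Bx)$ by an amount in $[\frac12,1]$. By Cauchy–Schwarz,
$$
\sigma^2=\Bigl(\sum_kT_k\Bigr)^2\le h\sum_k(2k-1)T_k^2=h\,x^\top\mathbf Bx,
$$
with equality for $T_k=1/(2k-1)$. $\square$

The leading constant $\frac14$ explains the coefficient $0.2555$ that CYZ fit numerically.

## 6. Conclusion

The logarithmic bound rests on two facts. Under proportional cancellation, request $i$ delays request $j$ by at most about $o_i(s+o_j)/M$ steps in expectation. Cauchy–Schwarz then compares the total delay with the area bound, at the cost of a harmonic sum. Cancelling only on overflow does not give the first fact, so the scheduler must enforce the cancellation law.

## Appendix: Proof of Theorem 1

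Draw the lengths independently with $\Pr(o_i\ge k)=(s+1)/(s+k)$ for $1\le k\le u$. The area $v_i=\sum_{k\le o_i}(s+k)$ has mean $\mu=(s+1)u$ and is at most $u(s+u)$.

Let $H=\lfloor\mu n/(2M)\rfloor$. Let $\tau$ be the smaller of $H$ and the first step by which every request has been started. Let $C$ be the number of cancellations in steps $1,\dots,\tau$.

**Step 1: Cancellations are rare.** Condition on the scheduler's history up to the formation of the batch in a step $t$, and suppose $t<\tau$. This event is determined by that history.

A request that has never started is still waiting, with estimate 1. By (A3), every admission so far had estimate at most 1. By (A2), every earlier attempt of a running request therefore lasted exactly one token.

The lengths of the running requests are conditionally independent. About a request generating its $k$-th token, the history reveals only that $o_i\ge k$. The exceptions are the requests restarted in step $t$, say $\rho_t$ of them, which have $k=1$ and are known to have $o_i\ge2$.

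In step $t+1$, a request now at token $k$ demands $(s+k+1)\mathbf 1\{o_i>k\}$ memory. Since
$$
\Pr(o_i>k\mid o_i\ge k)\le\frac{s+k}{s+k+1},
$$
its expected demand is at most its present memory $s+k$. For an exceptional request it is one unit more.

The total demand $D$ thus has conditional mean at most $M+\rho_t$. It is a sum of at most $M$ independent terms in $[0,s+u]$, so its conditional variance is at most $M(s+u)^2$. Consequently,
$$
\mathbb E[(D-M)^+\mid\text{history}]\le\rho_t+(s+u)\sqrt M .
$$

Each cancellation lowers the demand by at least 2. By (A1), step $t+1$ has at most $\frac12\bigl((D-M)^++1\bigr)$ cancellations. Sum over $t<\tau$ and use $\sum_{t<\tau}\rho_t\le C$:
$$
2\,\mathbb E[C]\le\mathbb E[C]+H\bigl(1+(s+u)\sqrt M\bigr).
$$
Hence $\mathbb E[C]=\mathcal O(n/\sqrt M)=o(n)$.

**Step 2: $\mathcal A_{\min}$ is slow.** Let $F$ be the set of requests started by step $H$, or equivalently by step $\tau$. Nothing about $o_i$ is observed before $i$ starts, so the event $i\in F$ is independent of $o_i$. Thus $\mathbb E\sum_{i\in F}v_i=\mu\,\mathbb E|F|$.

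The members of $F$ that finish by step $\tau$ have total area at most $MH$. Each other member was cancelled by step $\tau$ or is running in that step, so there are at most $C+M$ of them. Therefore
$$
\mu\,\mathbb E|F|\le MH+(\mathbb E[C]+M)\,u(s+u)\le\frac{\mu n}2+o(n).
$$
Every request outside $F$ has latency above $H$, which gives
$$
\mathbb E[\mathrm{TEL}(\mathbf o;\mathcal A_{\min})]\ge H\,(n-\mathbb E|F|)\ge(1-o(1))\frac{(s+1)u\,n^2}{4M}.\tag{1}
$$

**Step 3: H-SF is fast.** Number the requests in the order in which H-SF admits them, so that their lengths are nondecreasing. While $j$ waits, all running requests precede $j$. Their peak sizes $s+o_i$ sum to more than $M-s-u$, since otherwise another request could be admitted. Hence
$$
L_j\le u+\frac{\sum_{i<j}o_i(s+o_i)}{M-s-u}.
$$
In the sum over $j$, each unordered pair contributes $m(s+m)$ to the numerator, where $m$ is the smaller of its two lengths. For two independent lengths,
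$$
\mathbb E[m(s+m)]=\sum_{k=1}^u(s+2k-1)\Bigl(\frac{s+1}{s+k}\Bigr)^2\le2(s+1)^2(1+\ln u).
$$
Since $nu=o(n^2/M)$, we obtain
$$
\mathbb E[\mathrm{TEL}(\mathbf o;\text{H-SF})]\le(1+o(1))\frac{(s+1)^2(1+\ln u)\,n^2}{M}.\tag{2}
$$

By the usual averaging argument, some fixed $\mathbf o$ has a ratio at least that of the two expectations. Dividing (1) by (2) proves the theorem. $\square$
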